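\documentclass{siamart171218}
\usepackage{amsfonts,amssymb,bm,algorithm,algorithmic}
\newcommand{\bx}{\bm x}\newcommand{\bd}{\bm d}\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}\newcommand{\yb}{\bar{\bm y}}\newcommand{\bz}{\bm z}
\newcommand{\be}{\bm e}\newcommand{\bA}{\bm A}\newcommand{\bD}{\bm D}
\newcommand{\bZ}{\bm Z}\newcommand{\bW}{\bm W}\newcommand{\bI}{\bm I}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\cF}{\mathcal F}

\title{A Lower Bound for the Momentum Subspace Trust-Region Method and the Cost of Omitting Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivative-free trust-region method \texttt{MpSub} searches along its last accepted step and $p-1$ Gaussian directions in $\mathbb R^n$. It omits orthogonalization because these directions are nearly orthogonal already. We show that this omission rules out acceleration. For $p\ge3$ and $n\gtrsim p+\log\kappa$, we give a quadratic with condition number $\kappa$ on which \texttt{MpSub} needs $\Omega(n\kappa)$ expected evaluations to halve the gradient norm. The bound holds for every radius rule that contracts by a bounded factor after a failed ratio test, even if the rule knows the objective and sees the current directions. It follows that the known convergence theorem for \texttt{MpSub} can be sharpened to an evaluation complexity of order $n\varepsilon^{-2}$, and no further, even on convex quadratics. We then project the Gaussian directions off the momentum, which moves each of them by about $n^{-1/2}$. With a radius rule in the same class that uses known spectral bounds, and in exact arithmetic, the cost on the hard quadratic falls to $O(n\log\kappa)$ with high probability. Another such rule reduces the gradient norm by a factor $\varepsilon$ on every quadratic with condition number $\kappa$ in $O(n\sqrt\kappa\log^2(\kappa/\varepsilon))$ evaluations, provided $n\gtrsim p+\log(\kappa/\varepsilon)$.
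\end{abstract}

\section{Introduction}
\label{sec:intro}

Random directions allow very large models to be optimized from function values alone \cite{malladi,nesterov}. Each direction reveals little about the gradient, so it is natural to carry information from one iteration to the next. The method \texttt{MpSub} of Wang, Yao, and Xie \cite{mpsub} does this by keeping the last accepted step as one of its $p$ search directions. Its step length is set by a trust-region radius. Under a safeguarded radius update, its authors prove that the gradient tends to zero almost surely.

That theorem gives no rate, and its proof draws no benefit from the momentum. One may therefore hope that a finer analysis, or a better radius rule, would reveal acceleration. The method also leaves its directions unorthogonalized, since their inner products are of order $n^{-1/2}$. Results without momentum support this choice: Cartis and Roberts \cite{cartis} show that scaled Gaussian frames attain the $O(n\varepsilon^{-2})$ evaluation bound known for orthonormal frames \cite{scheinberg}.

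Existing lower bounds do not decide the matter. On smooth nonconvex functions, every randomized method needs $\Omega(n\varepsilon^{-2})$ values when $n\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$; see the result reported in \cite[Table~1]{peng}. No such general bound holds on convex quadratics, where accelerated random search is faster \cite{nesterov}. On quadratics with two eigenvalues, J\"agersk\"upper \cite{jaeg} obtained the order $n\kappa$ for an evolution strategy without momentum. Kidambi et al.\ \cite{kidambi} showed that the stochastic heavy-ball method with constant parameters can fail to accelerate. In \texttt{MpSub}, the step length and the weight of the momentum both vary with the trajectory, and the acceptance test selects among the random samples.

The closest earlier work concerns frames that are orthogonalized against the previous step. Meier et al.\ \cite{meier} showed that the resulting direction converges to the gradient of a linear function. Cheng, Wu, and Zhu \cite{cheng} proved an $O(n\kappa\log(1/\varepsilon))$ bound for the corresponding descent method, and obtained acceleration by adding a second sequence of iterates. To our knowledge, no separation between the complexities with and without orthogonalization is known.

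We therefore consider
\begin{equation}
\label{eq:hard}
f(\bx)=\tfrac12\bx^\top\bA\bx,\qquad
\bA=\operatorname{diag}(1/\kappa,1,\ldots,1),\qquad \bx_0=\kappa\be,
\end{equation}
where $\kappa\ge1$ and $\be$ is the first coordinate vector. This problem should favor momentum, as it has a single slow direction and $\nabla f(\bx_0)=\be$ points along it. Nevertheless, for $p\ge3$ and $n\gtrsim p+\log\kappa$, \texttt{MpSub} needs $\Omega(n\kappa/p)$ iterations to halve the gradient, however the radius is chosen after successful iterations (Theorem~\ref{thm:lower}). With a matching upper bound, this determines the order of its first-order complexity (Theorem~\ref{thm:order}).

We then show that one projection removes the obstruction. With suitable radii, the projected method needs $O((n/p)\log\kappa)$ iterations on \eqref{eq:hard}, and order $(n/p)\sqrt\kappa$, up to logarithms, on all quadratics with condition number $\kappa$ (Theorem~\ref{thm:upper}). Other zeroth-order methods already attain the latter rate. What is new is that two nearly identical frames differ so much under the same class of radius rules.

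\section{MpSub and its radius rules}
\label{sec:method}

The objective is deterministic and evaluated exactly. As in the analysis of \cite{mpsub}, the radius has no positive floor. Algorithm~\ref{alg:mpsub} states the method with the radius rule left open. An iteration costs at most $2p+2$ evaluations.

\begin{algorithm}[htbp]
\caption{\texttt{MpSub} \cite{mpsub} with a general radius rule}
\label{alg:mpsub}
\begin{algorithmic}[1]
\STATE{\textbf{Input.} $\bx_0$, $p$, and $\eta\in(0,1)$. Set $\bm m_0=\bm0$.}
\FOR{$k=0,1,2,\ldots$}
\STATE{Draw $\bZ_k$ with independent $\mathcal N(\bm0,\bI_n/n)$ columns, $p$ of them if $\bm m_k=\bm0$ and $p-1$ otherwise.}
\STATE{Set $\bD_k=\bZ_k$ if $\bm m_k=\bm0$, and $\bD_k=[\bm m_k/\|\bm m_k\|,\ \bZ_k]$ otherwise.}
\STATE{For each column $\bd_i$ of $\bD_k$, set $g_{k,i}=[f(\bx_k+\Delta_k\bd_i)-f(\bx_k-\Delta_k\bd_i)]/(2\Delta_k)$.}
\STATE{Set $\bx^+=\bx_k-\Delta_k\bD_k\bg_k/\|\bg_k\|$ and $\rho_k=[f(\bx_k)-f(\bx^+)]/(\Delta_k\|\bg_k\|)$, with $\rho_k=0$ if $\bg_k=\bm0$.}
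\STATE{If $\rho_k>0$, set $\bx_{k+1}=\bx^+$ and $\bm m_{k+1}=\bx^+-\bx_k$. Otherwise keep $\bx_k$ and $\bm m_k$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Admissible radius rules}

Iteration $k$ is \emph{accepted} if $\rho_k>0$ and \emph{successful} if $\rho_k\ge\eta$. Let $\cF_k$ be generated by $\bZ_0,\ldots,\bZ_{k-1}$, and fix $0<\gamma_0\le\gamma_1<1<\gamma_2$. A radius rule is \emph{admissible} if each $\Delta_k>0$ is $\cF_{k+1}$-measurable and
\begin{equation}
\label{eq:admissible}
\rho_k<\eta\quad\Longrightarrow\quad\gamma_0\Delta_k\le\Delta_{k+1}\le\gamma_1\Delta_k .
\end{equation}
Thus the initial radius and every radius following a success are arbitrary. They may depend on $f$, on the whole history, and on the directions just drawn.

Both rules of \cite{mpsub} are admissible. The basic rule sets $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$ after a success and $\Delta_{k+1}=\gamma_1\Delta_k$ otherwise. The \emph{safeguarded} rule also contracts whenever $\|\bg_k\|<\sigma\Delta_k$, for a constant $\sigma>0$.

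We write
\[
q=p/n,\qquad \bv_k=\nabla f(\bx_k),\qquad \delta_k=f(\bx_k)-f(\bx_{k+1}),\qquad
T_\varepsilon=\min\{k:\|\bv_k\|\le\varepsilon\}.
\]
Norms are Euclidean or spectral. The positive constants $c,C$ depend only on $\eta,\gamma_0,\gamma_1,\gamma_2$ and may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Cb$.

\subsection{One iteration on a quadratic}

Let $f$ be quadratic with Hessian $\bm0\prec\bA\preceq\bI$. Put $\|\by\|_A^2=\by^\top\bA\by$ and $M(\by)=\|\by\|_A^2/\|\by\|^2\le1$. Central differences are exact, so $\bg_k=\bD_k^\top\bv_k$, which is almost surely nonzero when $\bv_k\ne\bm0$.

Let $\bu_k=\bD_k\bg_k$. Let $\by_k$ and $\yb_k$ be the orthogonal projections of $\bv_k$ onto $\operatorname{span}\{\bm m_k\}$ and $\operatorname{span}\{\bu_k\}$, respectively. Since $\bu_k^\top\bv_k=\|\bg_k\|^2$, expanding $f(\bx^+)$ gives
\begin{equation}
\label{eq:ratio}
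\yb_k=\frac{\|\bg_k\|^2}{\|\bu_k\|^2}\bu_k,\qquad
1-\rho_k=\frac{\Delta_k\|\bu_k\|_A^2}{2\|\bg_k\|^3}.
\end{equation}
At an accepted iteration we have $0<\rho_k<1$, and substitution yields
\begin{gather}
\bx_{k+1}-\bx_k=-\frac{2(1-\rho_k)}{M(\yb_k)}\yb_k,\qquad
\by_{k+1}=(2\rho_k-1)\yb_k,\label{eq:step}\\
\|\yb_k\|^2-\|\by_{k+1}\|^2=4\rho_k(1-\rho_k)\|\yb_k\|^2=2M(\yb_k)\delta_k\le2\delta_k.\label{eq:energy}
\end{gather}
An accepted iteration thus consists of a \emph{turn} $\by_k\to\yb_k$ of the search line and a \emph{move} $\yb_k\to\by_{k+1}$ along it. These identities hold for any frame. For the frame of Algorithm~\ref{alg:mpsub},
\begin{equation}
\label{eq:u}
\bu_k=\by_k+\bZ_k\bZ_k^\top\bv_k,\qquad
\|\bg_k\|^2=\|\by_k\|^2+s_k^2,\qquad s_k=\|\bZ_k^\top\bv_k\|.
\end{equation}

\subsection{The projected frame}

\emph{Projected} \texttt{MpSub} replaces $\bZ_k$ in $\bD_k$ by $\bm P_k\bZ_k$, where $\bm P_k$ is the orthogonal projector onto $\bm m_k^\perp$. Each direction changes by at most $n^{-1/2}$ in root mean square. In place of \eqref{eq:u} we have
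\begin{equation}
\label{eq:uproj}
\bu_k=\by_k+\bm P_k\bZ_k\bZ_k^\top(\bv_k-\by_k).
\end{equation}

To see why this can matter, let $\bm m_k\ne\bm0$ and $q'=(p-1)/n$. Under \eqref{eq:u},
\[
\E[\|\bv_k-\bu_k\|^2\mid\cF_k]=(1-2q')\|\bv_k-\by_k\|^2+q'(1+q)\|\bv_k\|^2 .
\]
Under \eqref{eq:uproj}, the last term is at most $q'(1+q)\|\bv_k-\by_k\|^2$. The unprojected directions measure again the part of the gradient that the momentum already holds, and return it as noise. This suggests that a sequence of short steps leaves the search line at about $45^\circ$ from the gradient, while the projected frame drives the angle to zero. This calculation is only a guide, since a radius rule can also use rejections to select favorable samples. The proof below allows for such selection.

\section{Theoretical Analysis}
\label{sec:analysis}

We first bound the effect of a single turn on problem \eqref{eq:hard}, and then sum over the trajectory to obtain the lower bound. The two upper bounds follow.

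\subsection{Gaussian frames and a single turn}

In this subsection and the next, Algorithm~\ref{alg:mpsub} is applied to \eqref{eq:hard}. Since $f(\bx_k)\le f(\bx_0)=\kappa/2$,
\begin{equation}
\label{eq:apriori}
|\be^\top\bv_k|\le1,\qquad\|\bv_k\|^2\le\kappa,\qquad\sum_k2\delta_k\le\kappa .
\end{equation}
Moreover $1-M(\by)\le(\be^\top\by)^2/\|\by\|^2$, so
\begin{equation}
\label{eq:aligned}
M(\by)<\tfrac12\quad\Longrightarrow\quad|\be^\top\by|\ge\tfrac12\|\by\|.
\end{equation}
Let $\hat\bv=\bv_k/\|\bv_k\|$ and $\bW=(\bI-\hat\bv\hat\bv^\top)\bZ_k$, and let $\bm\Pi$ project orthogonally onto $\operatorname{span}\{\be,\bm m_k\}$. Define
\[
\nu_k=\|\bZ_k^\top\hat\bv\|,\qquad
\xi_k=\|\bm\Pi\bW\|+\|\bW^\top\bW-\bI\|,\qquad\zeta_k=\nu_k+\xi_k .
\]
We use the following standard fact \cite[Theorem~II.13]{ds}. If $\bm\Gamma$ is an $a\times b$ standard Gaussian matrix and $t\ge0$, then
\begin{equation}
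\label{eq:ds}
\PP(\|\bm\Gamma\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2},\qquad
\PP(\sigma_{\min}(\bm\Gamma)<\sqrt a-\sqrt b-t)\le e^{-t^2/2}.
\end{equation}

\begin{lemma}[Gaussian frames]
\label{lem:gauss}
Let $3\le p\le n/2$ and $\bv_k\neq\bm0$. Conditionally on $\cF_k$, for all $t,\lambda>0$,
\[
\E\zeta_k^2\le Cq,\qquad\PP(\nu_k^2\le t)\le Ct/q,\qquad
\E[\zeta_k^2\mathbf1\{\nu_k\le\lambda\zeta_k\}]\le Cq\lambda^2 .
\]
For each $\bar\zeta>0$ there is $c'>0$ such that $\PP(\zeta_k>\bar\zeta)\le4e^{-c'n}$ whenever $p\le c'n$.
\end{lemma}

\begin{proof}
Let $p'\ge2$ be the number of columns of $\bZ_k$. In an orthonormal basis of $\hat\bv^\perp$, the matrix $\sqrt n\bW$ is standard Gaussian of size $(n-1)\times p'$, and it is independent of $\hat\bv^\top\bZ_k$. The basis can be chosen so that $\|\bm\Pi\bW\|$ is at most the norm of the first two rows of $\bW$. By \eqref{eq:ds}, with probability at least $1-4e^{-t^2/2}$,
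\[
\zeta_k\le C(\omega+\omega^2),\qquad\omega=(\sqrt p+t)/\sqrt n .
\]
This gives the tail bound and $\E\zeta_k^4\le Cq^2$, hence the first estimate.

Next, $n\nu_k^2\sim\chi^2_{p'}$. The second estimate follows from $\PP(\chi_2^2\le t)\le t/2$ if $p'=2$. If $p'\ge3$, it follows from Markov's inequality and $\E[1/\chi^2_{p'}]=1/(p'-2)$.

For $\lambda\ge1/2$, the first estimate implies the third. For $\lambda<1/2$, the event $\nu_k\le\lambda\zeta_k$ implies $\zeta_k\le2\xi_k$ and $\nu_k\le2\lambda\xi_k$. Since $\nu_k$ and $\xi_k$ are independent, the expectation is at most $C\lambda^2\E[\xi_k^4]/q\le Cq\lambda^2$.
\end{proof}

Suppose now that $\zeta_k\le1/120$. Drop the index and put $r=\|\by\|$, $b=\|\by\|_A$, and $\bw=\bZ\bZ^\top\bv$. The definition of $\zeta$ gives $\|\bm\Pi\bZ\|\le\zeta$ and $\|\bZ^\top\bZ-\bI\|\le\zeta$. Hence $\|\bm\Pi\bw\|\le\zeta s$ and $|\|\bw\|^2-s^2|\le\zeta s^2$. The vectors $\be,\by,\bA\by$ lie in the range of $\bm\Pi$, and $\|\bA\by\|\le b$. Therefore
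\begin{gather}
|\be^\top\bw|\le\zeta s,\qquad
\bigl|\|\bu\|^2-\|\bg\|^2\bigr|\le2\zeta rs+\zeta s^2\le2\zeta\|\bg\|^2,\label{eq:f1}\\
\|\bu\|_A^2\ge b^2+s^2-2\zeta s(b+s)\ge(1-3\zeta)(b^2+s^2),\label{eq:f2}\\
\|\yb\|^2=\|\bg\|^4/\|\bu\|^2\ge2\|\bg\|^2-\|\bu\|^2\ge r^2+\tfrac12s^2-2\zeta rs.\label{eq:f3}
\end{gather}
In particular, any two of $\|\bu\|,\|\bg\|,\|\yb\|$ agree within a factor of two, and $M(\yb)\ge M(\by)/2$ if $\by\ne\bm0$. By \eqref{eq:ratio},
\begin{equation}
\label{eq:radius}
\Delta_k\asymp(1-\rho_k)\|\yb_k\|/M(\yb_k).
\end{equation}

To measure progress along $\be$, define $G(\by)=\be^\top\by/M(\by)$ and $G(\bm0)=0$. By \eqref{eq:step}, an accepted iteration satisfies
\begin{equation}
\label{eq:progress}
\be^\top(\bx_{k+1}-\bx_k)=G(\by_{k+1})-G(\yb_k).
\end{equation}
For a parameter $K\ge1$, split $KG=H+R$, where
\[
\psi(\by)=\bigl(K|G(\by)|-\|\by\|^2\bigr)_+,\qquad H=\operatorname{sign}(G)\,\psi .
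\]
Then $R$ has the sign of $G$, and $|R(\by)|=\min\{K|G(\by)|,\|\by\|^2\}$. The part $R$ will be charged mainly to the decrease of $f$. The next lemma shows that $H$ can be replenished only slowly. Constants do not depend on $K$.

\begin{lemma}[Effect of a turn]
\label{lem:turn}
Let $3\le p\le n/2$ and $\be^\top\bv_k>1/2$. There is a random variable $\Xi_k\ge0$ with $\E[\Xi_k\mid\cF_k]\le CK^2q$ such that, whenever $\zeta_k\le1/120$,
\[
\psi(\yb_k)-\psi(\by_k)\le\Xi_k,\qquad
|H(\yb_k)-H(\by_k)|\le|\psi(\yb_k)-\psi(\by_k)|+2\Xi_k .
\]
\end{lemma}

\begin{proof}
Write $M=M(\by)$. For a large absolute constant $C_0$, set
\[
\Xi=C_0K^2\zeta^2+450K\zeta^2\,\frac rM\,\mathbf1\{r\le4K/M,\ s\le120\zeta b\},
\]
omitting the second term if $\by=\bm0$.

Suppose first that $G(\by)G(\yb)\le0$. Then $|\be^\top\bu|\le|\be^\top\bw|\le2\zeta\|\bu\|$. By \eqref{eq:aligned}, $M(\yb)\ge1/2$, so $|G(\yb)|\le4\zeta\|\yb\|$. Hence $\psi(\yb)\le4K^2\zeta^2\le\Xi$, which gives both inequalities.

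Suppose next that $G(\by)G(\yb)>0$. The second inequality is then immediate. For the first we may assume $\psi(\yb)>0$. This implies $\|\yb\|\le K/M(\yb)$, and so $r\le4K/M$. Put $a=|\be^\top\by|$, $t=s/b$, and $\theta=\min\{t,1\}$. By \eqref{eq:f2}, $\|\bu\|_A^2\ge b^2(1+t^2)(1-4\zeta\theta)$. Thus
\[
|G(\yb)|=\frac{|\be^\top\bu|\,\|\bg\|^2}{\|\bu\|_A^2}
\le\frac{a+\zeta s}{M}\cdot\frac{1+Mt^2}{1+t^2}\,(1+5\zeta\theta).
\]
We have
\[
\frac{1+Mt^2}{1+t^2}\le1-\frac{(1-M)\theta^2}2,\qquad
\frac sM\cdot\frac{1+Mt^2}{1+t^2}\le\frac{r\theta}M+s .
\]
Using these bounds on the terms with $a$ and $\zeta s$, respectively, gives
\[
|G(\yb)|-|G(\by)|\le7\zeta\theta\frac rM+2\zeta s-\frac{a(1-M)}{2M}\theta^2 .
\]
By \eqref{eq:f3},
\[
\psi(\yb)-\psi(\by)\le K\bigl(|G(\yb)|-|G(\by)|\bigr)+2\zeta rs-\tfrac12s^2 .
\]
The quantity $2\zeta rs-s^2/4$ is at most $2\zeta\theta r^2$: use $s\le\theta r$ if $t\le1$, and maximize over $s$ otherwise. It is therefore at most $8K\zeta\theta r/M$. Also $2K\zeta s-s^2/8\le8K^2\zeta^2$. Consequently,
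\begin{equation}
\label{eq:turn}
\psi(\yb)-\psi(\by)\le8K^2\zeta^2+15K\zeta\theta\frac rM-\frac{Ka(1-M)}{2M}\theta^2-\frac{s^2}8 .
\end{equation}
If $M\ge1/2$, then $\theta r/M\le s/M^{3/2}\le3s$, and \eqref{eq:turn} is at most $C_0K^2\zeta^2$. If $M<1/2$, then $a\ge r/2$, and the two middle terms sum to at most
\[
K\frac rM\Bigl(15\zeta\theta-\frac{\theta^2}8\Bigr)\le450K\zeta^2\frac rM\mathbf1\{\theta<120\zeta\}.
\]
On the last event $\theta<1$, so $s\le120\zeta b$. This proves the first inequality.

It remains to bound the expectation. The quantities $r,b,M,\|\bv\|$ are $\cF_k$-measurable, and $s=\nu\|\bv\|$. Lemma~\ref{lem:gauss} with $\lambda=120b/\|\bv\|$, together with $b^2=Mr^2$, gives
\[
\E[\Xi\mid\cF_k]\le CK^2q+CKq\,\frac{r^3}{\|\bv\|^2}\mathbf1\{r\le4K/M\}.
\]
The component of $\by/r$ orthogonal to $\be$ has norm at most $\sqrt M$. Hence $r=\bv^\top\by/r\le1+\sqrt M\|\bv\|$ by \eqref{eq:apriori}. If $2<r\le4K/M$, it follows that $r^3\le4Mr\|\bv\|^2\le16K\|\bv\|^2$. If $r\le2$, then $r^3\le32\|\bv\|^2$ because $\|\bv\|>1/2$.
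\end{proof}

The identity $s=\nu\|\bv\|$ is where the absence of the projection matters. For the projected frame, $s$ is proportional to $\|\bv-\by\|$, which can be arbitrarily small.

\subsection{The lower bound}

We next sum \eqref{eq:progress} along a trajectory. Accepted steps with $\rho_k$ near zero require care, because they can be long while hardly decreasing $f$.

\begin{proposition}[Total displacement]
\label{prop:path}
There are constants $\bar\zeta\in(0,1/120]$ and $C_*\ge1$, depending only on $\eta,\gamma_0,\gamma_1$, with the following property. If the radius rule is admissible, and $\zeta_k\le\bar\zeta$ and $\be^\top\bv_k>1/2$ for all $k<T$, then
\[
K|\be^\top(\bx_T-\bx_0)|\le C_*B,\qquad B=\kappa+\sum_{k<T}\Xi_k .
\]
\end{proposition}

\begin{proof}
Rejected iterations leave $\bx_k$ and $\by_k$ unchanged. The turns and moves of the accepted iterations therefore form one chain from $\by_0=\bm0$ to $\by_T$. Unmarked sums run over accepted $k<T$. By \eqref{eq:progress}, it suffices to bound the sum of the increments of $H$, and of $R$, over the moves.

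\emph{Step 1: The increments of $H$.}
A turn increases $\psi$ by at most $\Xi_k$. A move does not increase $|G|$, so it increases $\psi$ by at most $2\delta_k$, by \eqref{eq:energy}. Since $\psi\ge0$ starts at zero, \eqref{eq:apriori} shows that $\psi\le B$ along the chain and that its total variation is at most $2B$. Lemma~\ref{lem:turn} now gives
\[
\Bigl|\sum\bigl(H(\by_{k+1})-H(\yb_k)\bigr)\Bigr|
\le|H(\by_T)|+\sum|H(\yb_k)-H(\by_k)|\le5B .
\]

\emph{Step 2: The increments of $R$ at successful iterations.}
Let $\beta=2\rho_k-1$. If $\beta\ge0$, then $R(\beta\yb_k)$ lies between $\beta^2R(\yb_k)$ and $R(\yb_k)$. The increment is then at most $(1-\beta^2)\|\yb_k\|^2\le2\delta_k$ in absolute value. If $\eta\le\rho_k<1/2$, it is at most $2\|\yb_k\|^2\le2\delta_k/\eta$ by \eqref{eq:energy}. The total is at most $C\kappa$.

\emph{Step 3: The increments of $R$ at unsuccessful iterations.}
Each is at most $2|R(\yb_k)|$ in absolute value. Let $J$ be a maximal run of consecutive unsuccessful iterations in $[0,T)$ whose set $J'$ of accepted iterations is nonempty. Put $Y_J=\max_{k\in J'}\|\yb_k\|$. On $J$ the radii decrease geometrically. On $J'$ we have $\Delta_k\asymp\|\yb_k\|/M(\yb_k)$ by \eqref{eq:radius}.

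The indices in $J'$ with $M(\yb_k)\ge1/2$ satisfy $\|\yb_k\|\asymp\Delta_k$. Since $|R(\yb_k)|\le\|\yb_k\|^2$, they contribute at most $CY_J^2$.

The other indices in $J'$ satisfy $|G(\yb_k)|\asymp\Delta_k$ by \eqref{eq:aligned}. If there are any, let $i$ and $i'$ be the first and the last. If $|G(\yb_{i'})|>|G(\yb_i)|/2$, then $i'-i\le C$, and they contribute at most $CY_J^2$. Otherwise, $|R|\le K|G|$ bounds their contribution by
\[
CK|G(\yb_i)|\le2CK\bigl(|G(\yb_i)|-|G(\yb_{i'})|\bigr)
\le2C\bigl(\psi(\yb_i)-\psi(\yb_{i'})+Y_J^2\bigr).
\]
Different runs occupy disjoint parts of the chain. By the variation bound in Step~1, all runs together contribute at most $CB+C\sum_JY_J^2$.

\emph{Step 4: The bound $\sum_JY_J^2\le C\kappa$.}
A run containing $T-1$ has $Y_J^2\le\kappa$ by \eqref{eq:apriori}. Every other run is followed by a successful iteration $j<T$. Writing $Y=Y_J$, it suffices to show that
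\begin{equation}
\label{eq:run}
Y^2\le C\sum_{k\in J\cup\{j\}}\delta_k .
\end{equation}
We may assume $\sum_{k\in J}\delta_k\le Y^2/8$. Let $i\in J'$ satisfy $\|\yb_i\|=Y$. We prove by induction that $\|\by_k\|^2\ge Y^2/2$ for $i<k\le j$.

Suppose this holds for all indices $l$ with $i<l<k$. Each such $l$ is unsuccessful, so \eqref{eq:radius} gives $\Delta_l\ge c\|\bg_l\|\ge cY$. If $l$ is also accepted, then $\|\by_l\|\le2Y$, and \eqref{eq:f2} and \eqref{eq:radius} give
\[
s_l^2\le CM(\yb_l)\|\yb_l\|^2\le CY^3/\Delta_l .
\]
Applying \eqref{eq:f3} to the turns and \eqref{eq:energy} to the moves, we obtain
\[
\|\by_k\|^2\ge Y^2-2\sum_{l\in J}\delta_l-C\bar\zeta\,Y^2\sum_{i<l<k}(Y/\Delta_l)^{1/2}.
\]
The last sum is at most $C$, because the radii decrease geometrically and are all at least $cY$. For small enough $\bar\zeta$ the right-hand side is at least $Y^2/2$, which completes the induction.

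In particular $\|\bg_j\|\ge Y/2$ and $\|\bg_{j-1}\|\ge Y/2$. When $j-1=i$, the latter follows from $\|\yb_i\|=Y$. Hence $\Delta_j\ge\gamma_0\Delta_{j-1}\ge cY$ and $\delta_j\ge\eta\Delta_j\|\bg_j\|\ge cY^2$. This proves \eqref{eq:run}.
\end{proof}

\begin{theorem}[No acceleration]
\label{thm:lower}
Let $p\ge3$ and $n\ge C(p+\log\kappa)$. On problem \eqref{eq:hard}, Algorithm~\ref{alg:mpsub} with any admissible radius rule satisfies
\[
\PP(T_{1/2}\le N)\le\frac{CpN}{n\kappa}\qquad\text{for all }N\ge0 .
\]
In particular, $\E T_{1/2}\ge cn\kappa/p$. The same bounds hold for the first $k$ with $f(\bx_k)\le f(\bx_0)/4$.
\end{theorem}

\begin{proof}
Take $K=4C_*$, and let $T$ be the first $k$ with $\be^\top\bv_k\le1/2$. Both times in the statement are at least $T$. If $T\le N$, then $|\be^\top(\bx_T-\bx_0)|\ge\kappa/2$. By Proposition~\ref{prop:path}, either $\zeta_k>\bar\zeta$ for some $k<T$, or $\sum_{k<T}\Xi_k\ge\kappa$. Since $\{k<T\}\in\cF_k$, Lemmas~\ref{lem:gauss} and~\ref{lem:turn} and Markov's inequality give
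\[
\PP(T\le N)\le4Ne^{-cn}+CNq/\kappa .
\]
The assumption on $n$ ensures that $e^{-cn}\le q/\kappa$.
\end{proof}

Condition \eqref{eq:admissible} was used only in Steps~3 and~4 of Proposition~\ref{prop:path}. If only successful steps are accepted, as in classical trust-region methods, the theorem holds for all $\cF_{k+1}$-measurable radii.

\subsection{First-order complexity}

Theorem~\ref{thm:lower} limits any quantitative version of the convergence theorem in \cite{mpsub}. We now show that the limit is attained. The upper bound combines a counting argument of the kind used in \cite{gratton} with the concentration of symmetric differences, an idea used in \cite{shamir}.

\begin{theorem}[Order of the complexity]
\label{thm:order}
Let $L,F,\varepsilon>0$ satisfy $\varepsilon^2\le LF/2$. Let $p\ge3$ and $n\ge C(p+\log(LF/\varepsilon^2))$. Consider problems with an $L$-Lipschitz gradient and $f(\bx_0)-\inf f\le F$.
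\begin{enumerate}
\item[(i)] On one such problem, a convex quadratic, every admissible rule has $\E T_\varepsilon\ge c\,nLF/(p\varepsilon^2)$.
\item[(ii)] On all such problems, the safeguarded rule with $\sigma=L$ and $\varepsilon/L\le\Delta_0\le\min\{\Delta_{\max},\sqrt{F/L}\}$ has $\E T_\varepsilon\le C\,nLF/(p\varepsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\kappa=LF/(2\varepsilon^2)$, $f=\frac L2\bx^\top\bA\bx$, and $\bx_0=(2\varepsilon\kappa/L)\be$. Then $f(\bx_0)=F$ and $\|\bv_0\|=2\varepsilon$. Rescaling $\bx$ and $f$ preserves admissibility, so Theorem~\ref{thm:lower} applies.

For (ii), the radius $\Delta_k$ is $\cF_k$-measurable. The error
\[
E(\bd)=\frac{f(\bx_k+\Delta_k\bd)-f(\bx_k-\Delta_k\bd)}{2\Delta_k}-\bv_k^\top\bd
\]
is odd and satisfies $\|\nabla E(\bd)\|\le L\Delta_k\|\bd\|$. In the momentum direction it is at most $L\Delta_k/2$ in absolute value. For $\bd\sim\mathcal N(\bm0,\bI/n)$, the Gaussian Poincar\'e inequality gives
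\[
\E[E(\bd)^2]\le n^{-1}\E\|\nabla E(\bd)\|^2\le L^2\Delta_k^2/n .
\]
Thus $\E[\|\bg_k-\bD_k^\top\bv_k\|^2\mid\cF_k]\le2L^2\Delta_k^2$.

Choose $\pi_0<1$ with $\pi_0\log\gamma_2+(1-\pi_0)\log\gamma_1\ge\frac12\log\gamma_2$. By Markov's inequality, \eqref{eq:ds}, and Lemma~\ref{lem:gauss}, the following hold with conditional probability at least $\pi_0$:
\[
\|\bg_k-\bD_k^\top\bv_k\|\le CL\Delta_k,\qquad\|\bD_k\|\le C,\qquad
\|\bD_k^\top\bv_k\|\ge c\sqrt q\,\|\bv_k\| .
\]
On this event the descent lemma gives $\rho_k\ge1-CL\Delta_k/\|\bg_k\|$. Hence there is $\bar\Delta=c\sqrt q\,\varepsilon/L\le\Delta_0/\gamma_2$ such that the event forces $\Delta_{k+1}=\gamma_2\Delta_k$ whenever $k<T_\varepsilon$ and $\Delta_k\le\bar\Delta$.

The nonnegative process $(\log(\gamma_2\bar\Delta/\Delta_k))_+$ starts at zero. At iterations $k<T_\varepsilon$ with $\Delta_k\le\bar\Delta$, its conditional drift is at most $-\frac12\log\gamma_2$. At any other iteration it increases by at most $\log(1/\gamma_1)$. Summing up to $\min\{T_\varepsilon,N\}$ and letting $N\to\infty$ gives
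\[
\E T_\varepsilon\le C\,\E\,\#\{k:\Delta_k>\bar\Delta\}\le C\bar\Delta^{-2}\,\E\sum_k\Delta_k^2 .
\]
As in \cite{mpsub}, the safeguard implies $\Delta_{k+1}^2\le\gamma_1^2\Delta_k^2+\gamma_2^2\delta_k/(\eta L)$. Hence $\sum_k\Delta_k^2\le CF/L$, and (ii) follows.
\end{proof}

\subsection{Acceleration with the projected frame}

Let $f$ be any quadratic whose Hessian $\bA$ has spectrum in $[1/\kappa,1]$. Given positive numbers $h_0,h_1,\ldots$, we use the admissible rule
\begin{equation}
\label{eq:rule}
\Delta_k=\begin{cases}h_k\|\bg_k\|,&\text{if $k=0$ or $\rho_{k-1}\ge\eta$},\\ \gamma_1\Delta_{k-1},&\text{otherwise}.\end{cases}
\end{equation}
It can be implemented from function values, because on a quadratic $\bg_k$ does not depend on the difference spacing. As long as all iterations succeed, $\bx_{k+1}=\bx_k-h_k\bu_k$.

Fix a tolerance $0<\omega\le(1-\eta)/50$, and let $\ell=\lceil24q^{-1}\log(1/\omega)\rceil$. A \emph{block with step $h$} consists of $\ell$ iterations with $h_k=\omega/\ell$, followed by one with $h_k=h$. The short steps align the momentum with the gradient by the mechanism of \cite{meier}.

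\begin{lemma}[A block performs a gradient step]
\label{lem:block}
Let $p\ge2$ and $n\ge Cp$. Suppose that projected \texttt{MpSub} starts a block with gradient $\bv\ne\bm0$ and that all earlier iterations were successful. With conditional probability at least $1-\omega-(\ell+1)e^{-cn}$, the $\ell$ short steps are successful and the last iteration satisfies
\[
1-\rho_k\le2h\bigl(M(\bv)+\omega\bigr),\qquad
\|\nabla f(\bx^+)-(\bI-h\bA)\bv\|\le(2+5h)\,\omega\|\bv\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ds}, $\|\bZ_k\|^2\le3/2$ throughout the block, except with probability $(\ell+1)e^{-cn}$. The momentum column is orthogonal to the others, so then $\|\bD_k\|^2\le3/2$. By \eqref{eq:ratio}, $1-\rho_k\le\frac34h_kM(\bu_k)$, and the short steps succeed. Each changes the gradient by at most $\frac32h_k\|\bv_k\|$. The sum of the norms of these changes is at most $(e^{3\omega/2}-1)\|\bv\|\le2\omega\|\bv\|$.

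Let $\bz_k=\bv_k-\by_k$ and $X_k=\|\bZ_k^\top\bz_k\|^2/\|\bz_k\|^2$, using a fixed unit vector in $X_k$ if $\bz_k=\bm0$. By \eqref{eq:uproj},
\[
\|\bv_k-\bu_k\|^2\le\|\bz_k\|^2-2\|\bZ_k^\top\bz_k\|^2+\tfrac32\|\bZ_k^\top\bz_k\|^2\le e^{-X_k/2}\|\bz_k\|^2 .
\]
After a short step the momentum is parallel to $\bu_k$, so
\[
\|\bz_{k+1}\|\le e^{-X_k/4}\|\bz_k\|+\|\bv_{k+1}-\bv_k\| .
\]
Since $nX_k$ is conditionally chi-squared with at least $p-1$ degrees of freedom,
\[
\E[e^{-X_k/4}\mid\cF_k]\le(1+\tfrac1{2n})^{-(p-1)/2}\le e^{-q/12}.
\]
The product of the $\ell$ factors $e^{-X_k/4}$ has mean at most $\omega^2$, so it exceeds $\omega$ with probability at most $\omega$. Outside this event, the last iteration has $\|\bz_k\|\le3\omega\|\bv\|$ and hence $\|\bu_k-\bv\|\le5\omega\|\bv\|$. The first claim follows from $M(\bu_k)\le(2M(\bv)+50\omega^2)/(1-5\omega)^2$. The second follows from $\nabla f(\bx^+)=\bv_k-h\bA\bu_k$.
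\end{proof}

For the steps of the blocks we use reciprocals of Chebyshev nodes \cite{young}. The ordering below is a form of the stable ordering of Lebedev and Finogenov \cite{lf}; see also \cite{agz}. We include a proof of the estimates we need.

\begin{lemma}[Ordered Chebyshev steps]
\label{lem:cheb}
For each power of two $N\ge2$ there is an ordered list of $N-1$ steps $h\in(0,N^2]$ with the following properties for $\lambda\in[0,1]$. The product of $1-h\lambda$ over any consecutive entries has modulus at most $N^{12}$. The product over the whole list has modulus at most $\exp(-\frac14\min\{1,N^2\lambda\})$.
\end{lemma}

\begin{proof}
Write $\lambda=1-\cos\phi$ with $\phi\in[0,\pi/2]$. For $l$ a power of two and $\vartheta\in(0,\pi)$, let $U_{l,\vartheta}=(\cos l\phi-\cos\vartheta)/(1-\cos\vartheta)$. Then
\[
U_{1,\vartheta}=1-\frac{\lambda}{1-\cos\vartheta},\qquad
U_{2l,\vartheta}=U_{l,\pi-\vartheta/2}\,U_{l,\vartheta/2}.
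\]
Reading the recursion from left to right orders the linear factors of $U_{l,\vartheta}$. We have $|U_{l,\vartheta}|\le(\pi/\vartheta)^2$, and $|U_{l,\vartheta}|\le1$ when $\vartheta\ge\pi/2$. By induction, every proper initial segment of $U_{l,\vartheta}$ has product of modulus at most $1$. Likewise, every final segment has product of modulus at most $l^4(\pi/\vartheta)^2$.

Concatenate the lists of $U_{l,\pi/2}=\cos l\phi$ for $l=1,2,4,\ldots,N/2$. All angles that occur are at least $\pi/N$. Thus $h\le N^2$, and all final segments are bounded by $N^6$. A set of consecutive entries within one of these lists is a single entry or straddles the midpoint of the smallest sublist containing it, so its product is bounded by $N^{12}$. A set meeting several lists consists of a final segment, complete lists, and an initial segment, so its product is bounded by $N^6$.

If $N\phi\le\pi$, the whole product contains the factor $\cos(N\phi/2)\le e^{-N^2\phi^2/8}\le e^{-N^2\lambda/4}$. Otherwise some $l\le N/2$ has $l\phi\in(\pi/4,\pi/2]$, which gives a factor in $[0,e^{-1/4}]$. All remaining factors $\cos l\phi$ have modulus at most one.
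\end{proof}

\begin{theorem}[Effect of the projection]
\label{thm:upper}
Let $p\ge2$, $\varepsilon\in(0,1/2]$, $\Lambda=\log(2\kappa/\varepsilon)$, and $n\ge C(p+\Lambda)$. For each statement below there is a sequence $(h_k)$, depending only on $n,p,\kappa,\varepsilon,\eta$, for which projected \texttt{MpSub} with rule \eqref{eq:rule} satisfies the statement with probability at least $1-\varepsilon/\kappa$.
\begin{enumerate}
\item[(i)] On any given quadratic with spectrum in $[1/\kappa,1]$, it reaches $\|\bv_k\|\le\varepsilon\|\bv_0\|$ within $C(n/p)\sqrt\kappa\,\Lambda^2$ iterations.
\item[(ii)] On problem \eqref{eq:hard}, with $\varepsilon=1/2$, it has $T_{1/2}\le C(n/p)\log(4\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The rule is invariant under scaling of $\bx$, so assume $\|\bv_0\|=1$. Put $\alpha=(1-\eta)/10$ and $\omega=e^{-C_1\Lambda}$ for a large constant $C_1$. Let $\bv^{(i)}$ be the gradient after $i$ blocks. We work on the event that the conclusions of Lemma~\ref{lem:block} hold for every block to which it applies.

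For (i), let $N_*$ be the least power of two with $N_*\ge\max\{2,\sqrt\kappa\}$. We run stages $N=2,4,\ldots,N_*$. Stage $N$ goes through the list of Lemma~\ref{lem:cheb} exactly $\lceil16\alpha^{-1}\log(1/\omega)\rceil$ times, using one block with step $\alpha h$ for each entry $h$. The total number of blocks is $S\le C\sqrt\kappa\log(1/\omega)$.

The product of the factors $1-\alpha h\lambda$ over stage $N$ has modulus at most $1$ on $[0,1]$ and at most $\omega$ on $[(2N)^{-2},1]$. The product over any consecutive blocks has modulus at most $N_*^{24}$. Let $Q_i(\lambda)$ be the product over the first $i$ blocks. If these blocks are successful, propagating the errors of Lemma~\ref{lem:block} gives, by induction, $\|\bv^{(i)}\|\le2N_*^{24}$ and
\[
\|\bv^{(i)}-Q_i(\bA)\bv_0\|\le\omega',\qquad\omega'=14SN_*^{50}\omega\le\frac{\varepsilon}{2N_*}.
\]
The last inequality holds when $C_1$ is large.

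Suppose $\|\bv^{(i)}\|>\varepsilon$ and the next block belongs to stage $N$. We claim that $M(\bv^{(i)})\le4/N^2$. This is trivial for $N=2$. For $N\ge4$, stage $N/2$ is complete, so $|Q_i|\le N^{12}\omega\le\omega'$ on $[N^{-2},1]$. The component of $\bv^{(i)}$ on these eigenvalues therefore has norm at most $\varepsilon/N_*$, and $M(\bv^{(i)})\le N^{-2}+N_*^{-2}$. This proves the claim. Lemma~\ref{lem:block} now gives
\[
1-\rho_k\le2\alpha N^2(4N^{-2}+\omega)\le1-\eta,
\]
so the next block is successful too. Hence either the target is reached early or all blocks succeed. In the latter case $|Q_S|\le\omega$ on $[1/\kappa,1]$, and $\|\bv^{(S)}\|\le\omega+\omega'\le\varepsilon$.

For (ii), use $S=\lceil2/\alpha\rceil$ blocks with step $\alpha\kappa$. Exact gradient steps would give the gradients $(1-\alpha)^i\be$. A block amplifies earlier errors by at most $\kappa$, and $S$ is a constant. For large $C_1$ we therefore have $\|\bv^{(i)}-(1-\alpha)^i\be\|\le1/(4\kappa)$. If $\|\bv^{(i)}\|>1/2$, this gives $M(\bv^{(i)})\le2/\kappa$, and the next block is successful. If all blocks succeed, then $\|\bv^{(S)}\|\le e^{-2}+1/4<1/2$.

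In both cases there are at most $S(\ell+1)$ iterations, with $\ell\le C\Lambda/q$. The failure probability is at most $S(\omega+(\ell+1)e^{-cn})\le\varepsilon/\kappa$, by the choice of $\omega$ and the assumption on $n$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For $p\ge3$ and sufficiently large $n$, the convergence guarantee of \texttt{MpSub} can be strengthened to order $nLF\varepsilon^{-2}$ evaluations. No admissible radius rule improves this order, even on convex quadratics with two eigenvalues. On quadratics the obstruction lies in the frame. A change of size $n^{-1/2}$ in each direction reduces the attainable cost from order $n\kappa$ to $O(n\log\kappa)$ on the hard problem, and to $n\sqrt\kappa$, up to logarithms, in the worst case.

Some questions are not settled here. The third estimate of Lemma~\ref{lem:gauss} needs two fresh directions, so the lower bound does not cover $p=2$. The bound also concerns a fixed reduction of the gradient, and we have not shown that a reduction by $\varepsilon$ costs a further factor $\log(1/\varepsilon)$. The accelerated rules rely on spectral bounds, exact values, and a quadratic objective. We do not claim that the projection speeds up the basic radius rule. It would be useful to know whether a rule without problem constants can exploit it, and whether any of the gain survives changing minibatches.

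\end{document}
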